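# On the Limits of Monotonicity of the Elasticity Function: A Characterization and a Construction for Convolution Semigroups

Claude

*Autonomous unpublished manuscript*

In economics, elasticity compares the relative change of an output with that of an input. For a distribution function $F$ with density $f$, it equals $e(x)=xf(x)/F(x)$. Agbokou verified that $e$ decreases for several standard families, among them the gamma laws of every shape, and suggested that it always does. This article studies how far the gamma result extends to other convolution semigroups on the half-line, that is, to the laws of a subordinator. The elasticity is nonincreasing at every time if and only if the subordinator is self-decomposable. Otherwise, the set of times at which it is nonincreasing is either empty, or is closed, has a minimum $\tau>0$, and contains $2\tau$. Our main construction shows that nothing more can be said up to time $2\tau$: every closed set with minimum $\tau$ that contains $[2\tau,\infty)$ occurs, simultaneously for the elasticity and for the reversed hazard rate. The exact examples have a positive drift. Driftless examples with smooth densities give the same sets up to an arbitrarily small error.

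## 1. Introduction

Consider a positive random variable with distribution function $F$ and density $f$. Where $F(x)>0$, its reversed hazard rate and its elasticity are (see Veres-Ferrer and Pavía [2])

$$r(x)=\frac{f(x)}{F(x)},\qquad e(x)=xr(x)=\frac{d\log F(x)}{d\log x}.$$

Agbokou [1] proved that $e$ decreases for the uniform, Weibull, Burr, gamma, and log-normal laws, whatever their parameters. He suggested in his Remark 1 that this always holds. Some restriction is needed, since $F(x)=(x+x^2)/2$ on $[0,1]$ has the increasing elasticity $(1+2x)/(1+x)$.

The gamma family suggests a natural setting for the question. Its shape parameter is the time of a subordinator, that is, of a nondecreasing Lévy process $(X_t)$ started at $0$. Such processes model accumulated cost, demand, or wear. We ask at which times $t$ the law of $X_t$ can have a nonincreasing elasticity.

Several related facts are known. The usual sufficient condition is that the logarithm of the variable has a log-concave density. It covers the five families of [1], but fails for positive stable laws of index greater than $1/2$ (see Simon [3]). Nonincreasing elasticity is preserved by convolution (see Oliveira and Torrado [4], and also Savits [5]), so it passes from time $\tau$ to times $2\tau,3\tau,\dots$. Positive self-decomposable densities are unimodal and log-concave to the left of the mode (see Yamazato [6]), so their reversed hazard rate is nonincreasing.

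The closest earlier constructions are the Lévy processes of Wolfe, Sato, and Watanabe whose unimodality changes with time (see [7–9]). Unimodality, however, is not preserved by convolution. For $e$ or $r$, we know of no earlier subordinator that loses monotonicity after having had it.

In the first part of this paper, we show that self-decomposability is the exact condition for monotonicity of $e$ at all times. This is a short step from the known facts. In the second and main part, we construct subordinators for which the times of monotonicity in $[\tau,2\tau]$ form an arbitrary closed set containing the two endpoints.

## 2. Behavior of Elasticity for Self-Decomposable Distributions

For laws on $[0,\infty)$, let $\mathcal E$ and $\mathcal R$ be the classes defined, respectively, by

$$F(\sqrt{xy})^2\ge F(x)F(y),\qquad F\Big(\frac{x+y}{2}\Big)^2\ge F(x)F(y),\qquad \forall x,y>0. \tag{1}$$

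Since $F$ is monotone, these conditions say that $u\mapsto F(\mathrm e^u)$, respectively $F$, is log-concave, and we have $\mathcal E\subset\mathcal R$. When there is a density, they say that $e$, respectively $r$, has a nonincreasing version on $\{F>0\}$. We write $\xi\in\mathcal E$ when the law of $\xi$ is in $\mathcal E$. Nonnegative constants belong to $\mathcal E$.

A subordinator $X$ with drift $b\ge0$ and Lévy measure $\nu$ satisfies

$$\mathbb E\,\mathrm e^{-\lambda X_t}=\mathrm e^{-t\Phi(\lambda)},\qquad \Phi(\lambda)=b\lambda+\int_0^\infty(1-\mathrm e^{-\lambda y})\,\nu(dy).$$

It is self-decomposable exactly when $\nu(dy)=k(y)\,dy/y$ with $k$ nonincreasing (see Sato [10], Corollary 15.11). Equivalently, $u\mapsto\bar\nu(\mathrm e^u)$ is convex, where $\bar\nu(x)=\nu((x,\infty))$. We write $F_t$ for the distribution function of $X_t$ and set

$$S_e=\{t>0:X_t\in\mathcal E\},\qquad S_r=\{t>0:X_t\in\mathcal R\}.$$

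**Theorem 1.** *For a subordinator $X$, the following are equivalent:*

(i) *$X$ is self-decomposable;*

(ii) *$S_e=(0,\infty)$;*

(iii) *$S_e$ contains a sequence tending to $0$.*

*Remark 2.* The gamma, log-normal, and Pareto laws are self-decomposable (see Bondesson [11]). Weibull and Burr variables are positive powers of exponential and Pareto (type II) variables. Theorem 1 and Lemma 3 below thus recover four of the five families of [1]. They also cover every positive stable law.

The next lemma is known (see [4, 5]). We include a proof that allows atoms.

**Lemma 3.** *Both classes are closed under weak limits and independent sums. The class $\mathcal E$ is also closed under independent products and under $\xi\mapsto c\xi^p$ for $c,p>0$. In particular, $S_e$ and $S_r$ are closed in $(0,\infty)$ and stable under addition.*

*Proof.* The assertion on $c\xi^p$ is immediate. For weak limits, apply (1) at $cx$ and $cy$, with $c>1$ chosen so that all three points are continuity points of the limit. Then let $c\downarrow1$.

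Let $V$ be a real variable with log-concave distribution function $G$. Let $h:\mathbb R^2\to[0,1]$ be log-concave and nonincreasing in its second argument. With $\sup\emptyset=0$, we have

$$\mathbb E\,h(u,V)=\int_{\mathbb R}\mathrm e^s\sup\{G(v):h(u,v)>\mathrm e^s\}\,ds.$$

The integrand is log-concave in $(u,s)$. Marginals of log-concave functions are log-concave (see Prékopa [12]), so $\mathbb E\,h(u,V)$ is log-concave in $u$. The choice $h(u,v)=F(u-v)$ treats sums in $\mathcal R$.

A law in $\mathcal E$ other than $\delta_0$ has no atom at $0$, because a bounded concave function on $\mathbb R$ is constant. We may therefore take for $V$ the logarithm of one of the two variables, and for $F$ the distribution function of the other. The choices $h(u,v)=F(\mathrm e^{u-v})$ and $h(u,v)=F(\mathrm e^u-\mathrm e^v)$ treat products and sums. The latter is log-concave because $\log(\mathrm e^u-\mathrm e^v)$ is concave on $\{u>v\}$. □

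*Proof of Theorem 1.* Assume (i) and fix $t>0$. The distribution function $H_n(x)=\exp(-t\bar\nu(x)/n)$ of the largest jump up to time $t/n$ belongs to $\mathcal E$. By dominated convergence, the Laplace transform $\widehat H_n$ of this law satisfies

$$n\big(1-\widehat H_n(\lambda)\big)=\lambda\int_0^\infty \mathrm e^{-\lambda x}\,n\big(1-H_n(x)\big)\,dx\longrightarrow t\int_0^\infty(1-\mathrm e^{-\lambda y})\,\nu(dy).$$

Hence $H_n^{*n}$ converges to the law of $X_t-tb$, and Lemma 3 gives (ii). Clearly (ii) implies (iii).

Finally, $t^{-1}\mathbb P(X_t>x)\to\bar\nu(x)$ as $t\to0$ at every continuity point $x>0$ of $\bar\nu$ (see [10], Corollary 8.9). Under (iii), $\bar\nu(\mathrm e^u)$ is therefore, outside a countable set, a limit of convex functions $-t_n^{-1}\log F_{t_n}(\mathrm e^u)$. Being right-continuous, it is convex. This is (i). □

## 3. Subordinators with Prescribed Times of Monotonicity

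If $X$ is not self-decomposable and $S_e\neq\emptyset$, Section 2 shows that $S_e$ has a minimum $\tau>0$ and contains $2\tau$. We now determine what can happen between these two times.

### 3.1. Assumptions and Main Results

We consider a set $D\subset(0,\infty)$ with the following properties.

$A_1$. $D$ is closed and has a minimum $\tau>0$.

$A_2$. $D$ contains $[2\tau,\infty)$.

**Theorem 4.** *Under $A_1$ and $A_2$, there is a subordinator $X$ with drift $b>0$ such that*

$$S_e=S_r=D.$$

*Each $X_t$, $t>0$, has a density that is continuous on $(tb,\infty)$.*

**Corollary 5.** *Let $\tau>0$ and $E\subset[\tau,2\tau]$. There is a subordinator with $\min S_e=\tau$ and $S_e\cap[\tau,2\tau]=E$ if and only if $E$ is closed and contains $\tau$ and $2\tau$. The same holds for $S_r$.*

For example, $D=\{1\}\cup[2,\infty)$ gives an infinitely divisible law with nonincreasing elasticity, none of whose convolution powers of order $t\in(1,2)$ even has a nonincreasing reversed hazard rate. One may also take $D\cap[1,2]$ to be a Cantor set.

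The drift can be removed at the cost of an arbitrarily small error.

**Theorem 6.** *Under $A_1$ and $A_2$, for every $\delta>0$ there is a driftless subordinator such that*

$$D\subset S_e\subset S_r\subset\{t:\operatorname{dist}(t,D)<\delta\}.$$

*At each positive time, it has a density that is $C^\infty$ on $\mathbb R$ and positive on $(0,\infty)$.*

We do not know whether $S_e$ always satisfies $A_2$ when it has a minimum. The following is a partial answer.

**Proposition 7.** *Suppose that, for some $\tau>0$, $X_\tau$ has a density, $F_\tau>0$ on $(0,\infty)$, and the elasticity of $X_\tau$ is nonincreasing and bounded. Then $S_e$ contains a half-line. If this elasticity is at most $1/2$, then $S_e\supset[2\tau,\infty)$.*

### 3.2. Auxiliary Lemmas and Proofs of Results

The construction has three steps. We first find a power series whose $t$-th power has a negative coefficient at one chosen time. We then turn it into a compound Poisson process that violates monotonicity at that time. Finally, we add countably many such processes on separated scales, a familiar device in counterexamples on Lévy processes.

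In both lemmas, $J\subset[1,4]$ is a nonempty compact set and $t_0\in\big((0,1)\cup(1,2)\big)\setminus J$.

**Lemma 8.** *There are an integer $d\ge2$ and real numbers $\ell_{d+1},\dots,\ell_M$, where $M=2d+1$, such that the coefficients in*

$$\exp\Big(t\Big(z+\sum_{j=d+1}^M\ell_jz^j\Big)\Big)=1+\sum_{n\ge1}B_n(t)z^n \tag{2}$$

*satisfy $B_n(t)>0$ for all $t\in J$ and $1\le n\le M$, while $B_M(t_0)<0$.*

*Proof.* Given a polynomial $P$ of degree at most $d$, put $\ell_j=P^{(M-j)}(0)/M!$. Since $2(d+1)>M$, the left side of (2) agrees with $\mathrm e^{tz}(1+t\sum_j\ell_jz^j)$ through order $M$. Taylor's formula gives

$$B_n(t)=\frac{t^n}{n!}+\frac{t\,P^{(M-n)}(t)}{M!},\qquad 1\le n\le M. \tag{3}$$

If $t_0<1$, take $d=2$ and $P=-c$ with $t_0^4<c<1$. Then $B_n=t^n/n!$ for $n\le4$, and $B_5=t(t^4-c)/120$, as required.

If $1<t_0<2$, let $T$ be the Taylor polynomial of degree $d$ of $t^{2d}$ at $1$, and define $\pi$ by

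$$T(t)=\sum_{i=0}^d\binom{2d}{i}(t-1)^i,\qquad \pi(t)=\frac{T'(t)}{2d\,t^{2d-1}}.$$

For $t\ge1$, we have

$$\pi(t)=\mathbb P\big(\mathrm{Bin}(2d-1,\,1-1/t)\le d-1\big).$$

Thus $\pi$ is strictly decreasing on $[1,\infty)$. As $t_0<2$, Hoeffding's inequality gives

$$1-\pi(t_0)\le\exp\big(-2(2d-1)(1/t_0-1/2)^2\big)<1/M$$

for large $d$. Fix such a $d\ge2$ and put $\kappa=1/\pi(t_0)$, so that $\kappa<M/(M-1)$.

The polynomial $g(t)=t^{2d}-\kappa T(t)$ has derivative $2d\,t^{2d-1}(1-\kappa\pi(t))$. Its unique minimizer on $[1,\infty)$ is therefore $t_0$. Choose $c$ with $g(t_0)<c<\min_Jg$, and take $P=-\kappa T-c$. By (3), $B_M(t)=t(g(t)-c)/M!$ has the required signs.

Now let $1\le n<M$ and $t\ge1$. The polynomial $t^{2d}-T(t)$ has nonnegative coefficients in powers of $t-1$. Hence $T^{(M-n)}(t)\le(M-1)!\,t^{n-1}/(n-1)!$, and (3) yields

$$B_n(t)\ge\frac{t^n}{n!}\Big(1-\frac{\kappa n}{M}\Big)>0.\qquad\square$$

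The binomial tail above was suggested by the majority family, which marks the same threshold $1/t=1/2$ in the weighted Erdős–Ko–Rado inequality (see Liggett [13]).

**Lemma 9.** *There are a number $b>0$ and a driftless compound Poisson subordinator $Y$ with finite mean such that:*

(i) *$tb+Y_t\in\mathcal E$ for every $t\in J$;*

(ii) *$x\mapsto\log\mathbb P(Y_{t_0}\le x)$ is strictly convex on some open interval in $(1,\infty)$;*

(iii) *the Lévy measure of $Y$ is $k(y)\,dy/y$, where $0<k\le1$ and $k(0+)=k(\infty)=0$.*

*Proof.* Take $d$, $M$, and the $\ell_j$ from Lemma 8. Let $\chi_n$ be the $n$-fold convolution of $1_{[0,1)}$. It is a probability density, bounded by $1$, positive on $(0,n)$, and zero outside $[0,n]$. For $n\ge2$, it is Lipschitz, and

$$\chi_n'(x)=\chi_{n-1}(x)-\chi_{n-1}(x-1)\ \text{ a.e.},\qquad \chi_n(x)=\frac{(n-x)^{n-1}}{(n-1)!}\ \text{ on }[n-1,n]. \tag{4}$$

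Throughout, $\varepsilon>0$ is sufficiently small. All $O(\cdot)$ terms are uniform in $t\in(0,4]$ and in the stated range of $x$. Put

$$\eta=\varepsilon^{d+7/8},\qquad\gamma=\varepsilon^{d+5/8},$$

so that $\eta/\gamma=\varepsilon^{1/4}$, $\eta\gamma=\varepsilon^{M+1/2}$, and $\eta^2=\varepsilon^{M+3/4}$. Let $Y$ have Lévy density

$$v(y)=\varepsilon\chi_1(y)+\sum_{j=d+1}^M\ell_j\varepsilon^j\chi_j(y)+\eta\,\mathrm e^{-\gamma y},\qquad y>0.$$

The middle sum is $O(\varepsilon^{d+1})=o(\eta)$ and is supported in $[0,M]$. Thus $v>0$, although the $\ell_j$ may be negative. Moreover, $yv(y)\le O(\varepsilon)+\eta/\gamma$, which gives (iii). The total mass and the mean of $v$ are finite.

*Step 1: the law of $Y_t$.* Evaluate (2) at $z=\varepsilon\chi_1$ in the convolution algebra of finite signed measures. The law of $Y_t$ is then seen to be proportional to $(\delta_0+a)*(\delta_0+p)$, where

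$$a=\sum_{n\ge1}B_n(t)\varepsilon^n\chi_n,\qquad p(x)=\mathrm e^{-\gamma x}\sum_{m\ge1}\frac{(t\eta)^mx^{m-1}}{m!\,(m-1)!}\quad(x\ge0).$$

On $(0,\infty)$, the logarithmic derivative of its distribution function is $r=w/W$, where

$$w=a+p+a*p\ \ge\ tv>0,\qquad W(x)=1+\int_0^xw.$$

By Cauchy's estimate on the unit circle, the $B_n(t)$ are bounded uniformly in $n$ and $t\in(0,4]$. Termwise comparison gives $0\le p'+\gamma p\le t\eta p/2$. Consequently,

$$-\gamma p\le p'\le-\gamma p/2,\qquad t\eta\,\mathrm e^{-\gamma x}\le p(x)\le t\eta. \tag{5}$$

In particular, $p(x-y)\le\mathrm e^{y}p(x)$ for $0\le y\le x$. Since $\int|a(y)|\mathrm e^y\,dy=O(\varepsilon)$, we obtain

$$a*p=O(\varepsilon)\,p,\qquad a*p'=O(\varepsilon)\,\gamma p. \tag{6}$$

The function $w$ is locally Lipschitz apart from a downward jump at $1$, and almost everywhere

$$w'=a'+t\eta a+p'+a*p'. \tag{7}$$

*Step 2: proof of (i).* Let $t\in J$. We claim that $(\log r)'=w'/w-w/W\le-\gamma/4$ almost everywhere.

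First let $0<x<1$. As $d\ge2$, we have $B_1=t$ and $B_2=t^2/2$. Hence

$$w=t\varepsilon+O(\varepsilon^2),\qquad w'=t^2\varepsilon^2/2+O(\varepsilon^3),\qquad W=1+O(\varepsilon).$$

Thus $(\log r)'=-t\varepsilon/2+O(\varepsilon^2)\le-\gamma/4$.

Now let $x>1$ be a noninteger. It suffices to prove $w'+\gamma w/4\le0$. Put $\beta=t\eta+\gamma/4\le\varepsilon$. From (5)–(7),

$$w'+\frac\gamma4w\le\sum_{n>x}B_n(t)\varepsilon^n(\chi_n'+\beta\chi_n)-\frac{\gamma p}{5}. \tag{8}$$

Since $1\le\mathrm e^{n-x}$ for $n>x$, the terms with $n>M$ contribute $O(\varepsilon^{M+1})\mathrm e^{-x}$. They are absorbed by the last term, because $\gamma p\ge\varepsilon^{M+1/2}\mathrm e^{-x}$.

It remains to show that the sum $\Sigma$ of the terms with $x<n\le M$ is nonpositive. Suppose $m-1<x<m$ with $2\le m\le M$. By (4), $\chi_m'(x)\le-\chi_m(x)$, so

$$\chi_m'(x)+\beta\chi_m(x)\le\chi_m'(x)/2\le0.$$

The coefficients $B_1,\dots,B_M$ are bounded below on $J$ by a positive constant. There are three cases.

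(1) If $m=M$, then $\Sigma$ has a single term, which is nonpositive.

(2) If $m=2$, then $\chi_2'(x)=-1$, and $\Sigma\le-B_2\varepsilon^2/2+O(\varepsilon^3)<0$.

(3) If $3\le m<M$, we use $B_m/2\ge\varepsilon B_{m+1}$ and (4) to get

$$\Sigma\le B_{m+1}\varepsilon^{m+1}\big(\chi_m'(x)+\chi_{m+1}'(x)\big)+O(\varepsilon^{m+2})\le-B_{m+1}\varepsilon^{m+1}\chi_m(x-1)+O(\varepsilon^{m+2}).$$

This is negative, since $\chi_m$ has a positive minimum on $[m-2,m-1]$.

The claim follows. As the jump of $r$ at $1$ is downward, $\mathrm e^{\gamma x/4}r(x)$ is nonincreasing on $(0,\infty)$. Take $b=4/\gamma$. Since $t\ge1$, the function $(x+tb)\mathrm e^{-\gamma x/4}$ is also nonincreasing, and hence so is $(x+tb)r(x)$.

The distribution function of $tb+Y_t$ vanishes below $tb$. On $[tb,\infty)$ it is positive and absolutely continuous, with elasticity $(x+tb)r(x)$ at the point $x+tb$. This proves (i).

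*Step 3: proof of (ii).* Take $t=t_0$ and $x_0=M-1/2$. Near $x_0$, the function $w$ is $C^1$, and only the terms with $n\ge M$ contribute to $a$. By (5)–(7),

$$w'(x_0)=B_M(t_0)\chi_M'(x_0)\,\varepsilon^M+O(\varepsilon^{M+1/2}),\qquad w(x_0)^2=O(\varepsilon^{M+3/4}).$$

Both $B_M(t_0)$ and $\chi_M'(x_0)$ are negative, and $W\ge1$. Thus $r'=(w'W-w^2)/W^2>0$ near $x_0$. □

*Proof of Theorem 4.* By rescaling time, we may assume $\tau=1$. Put $J=D\cap[1,4]$. For each $t_0\in(0,\infty)\setminus D$, Lemma 9 supplies a pair $(Y,b)$. Every $t\ge2$ is a finite sum of points of $[2,4]\subset J$. Lemma 3 therefore gives

$$tb+Y_t\in\mathcal E,\qquad\forall t\in D. \tag{9}$$

The function $G_t(x)=\mathbb P(Y_t\le x)$ is jointly continuous on $(0,\infty)^2$. By Lemma 9(ii), there are points $1<x^-<x^+$ with midpoint $x^0$, a number $\delta\in(0,1)$, and an open interval $U\subset(0,2)$ containing $t_0$ such that

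$$G_t(x^0)^2<(1-\delta)^4\,G_t(x^--\delta)\,G_t(x^+-\delta),\qquad\forall t\in U. \tag{10}$$

Countably many of these intervals cover $(0,\infty)\setminus D$. Index them and their associated objects by $j\ge1$, repeating one of them infinitely often. Take the processes $Y^j$ independent, with Lévy measures $\nu_j(dy)=k_j(y)\,dy/y$. Let $I_j\subset(0,\infty)$ be a compact interval outside which $k_j\le2^{-j}$.

Choose scales $L_j>0$ successively, so small that:

(a) $L_jb_j\le2^{-j}$, and $L_j\mathbb EY_2^j\le2^{i-j}L_i\delta_i^2$ for all $i<j$;

(b) $\sum_{i<j}\nu_i\big((0,L_jx_j^+/L_i]\big)\le\delta_j/2$;

(c) $L_jI_j$ lies strictly to the left of $L_iI_i$ for all $i<j$.

Define

$$Z_t=\sum_{j\ge1}L_jY_t^j,\qquad b=\sum_{j\ge1}L_jb_j,\qquad X_t=tb+Z_t.$$

The series converge by (a). By (9) and Lemma 3, we have $D\subset S_e$.

Now let $t\in U_j$, and drop the index $j$ from the quantities in (10). Write $Z_t/L_j=V+Y_t^j+V'$, where $V$ collects the indices below $j$ and $V'$ those above $j$. The variable $V$ is compound Poisson, so $q=\mathbb P(V=0)>0$. The event $V\le x^+$ excludes all its jumps larger than $x^+$. Since $t<2$, condition (b) gives

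$$\mathbb P(V\le x^+)\le q\,\mathrm e^{\delta}\le q/(1-\delta).$$

Condition (a) gives $\mathbb EV'\le\delta^2$, so $\mathbb P(V'\le\delta)\ge1-\delta$. By independence, for $x\in[x^-,x^+]$,

$$q(1-\delta)\,G_t(x-\delta)\le\mathbb P(Z_t\le L_jx)\le\frac{q}{1-\delta}\,G_t(x).$$

Together with (10), this yields

$$\mathbb P(Z_t\le L_jx^0)^2<\mathbb P(Z_t\le L_jx^-)\,\mathbb P(Z_t\le L_jx^+).$$

Log-concavity is invariant under translation, so $t\notin S_r$. We have shown $D\subset S_e\subset S_r\subset D$.

Finally, the Lévy measure of $Z$ is $k(y)\,dy/y$, where $k(y)=\sum_jk_j(y/L_j)$. By (c), $k\le2$. The measure has infinite mass, because one component is repeated infinitely often. An infinite, absolutely continuous Lévy measure gives a density $f_t$ at every $t>0$ (see [10], Theorem 27.7). Differentiating the Laplace transform of $Z_t$ gives $xf_t(x)=t(k*f_t)(x)$ almost everywhere. The right side is continuous, being the convolution of a bounded function and an integrable one. □

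*Proof of Corollary 5.* Necessity follows from Lemma 3. For sufficiency, apply Theorem 4 to $D=E\cup[2\tau,\infty)$. □

*Proof of Theorem 6.* We may assume $\delta<\tau$. Take $X$ from Theorem 4, with Laplace exponent $\Phi$. For $0<\alpha<1$, let $\sigma$ be an independent stable subordinator with exponent $\lambda^\alpha$. Then $X_t^{(\alpha)}=\sigma_{X_t}$ is a subordinator with exponent $\Phi(\lambda^\alpha)$. It is driftless, since $\Phi(\lambda^\alpha)/\lambda\to0$ as $\lambda\to\infty$. By self-similarity,

$$X_t^{(\alpha)}\overset{d}{=}X_t^{1/\alpha}\sigma_1. \tag{11}$$

Theorem 1 gives $\sigma_1\in\mathcal E$. By Lemma 3, $X_t^{(\alpha)}\in\mathcal E$ for every $t\in D$.

Since $X_t\ge tb$, the characteristic function of $X_t^{(\alpha)}$ at $\theta$ has modulus at most $\exp(-tb\cos(\pi\alpha/2)|\theta|^\alpha)$. Hence $X_t^{(\alpha)}$ has a $C^\infty$ density. By (11), this density is positive on $(0,\infty)$, as the stable density is.

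Consider the compact set

$$K=\{t\ge(\tau-\delta)/2:\operatorname{dist}(t,D)\ge\delta\}.$$

For $\alpha$ close to $1$, no $t\in K$ satisfies $X_t^{(\alpha)}\in\mathcal R$. Otherwise there would be $\alpha_n\to1$ and $t_n\to t\in K$ with $X_{t_n}^{(\alpha_n)}\in\mathcal R$. These variables converge in law to $X_t$, so Lemma 3 would give $X_t\in\mathcal R$, contrary to $t\notin D$.

Every positive $t<(\tau-\delta)/2$ has an integer multiple in $[(\tau-\delta)/2,\tau-\delta]\subset K$. Such times are excluded by stability under addition. □

*Proof of Proposition 7.* Assume $\tau=1$, and write $F,f,e$ for the functions at time $1$, with $e$ right-continuous. The drift is zero, so $F_t>0$ on $(0,\infty)$ for all $t$. For $t=1+s>1$, differentiating the Laplace transform shows that $X_t$ has the density $f_t$ given by

$$xf_t(x)=t\,\mathbb E\big[(eF)(x-X_s)\big], \tag{12}$$

where $eF=0$ on $(-\infty,0]$. In particular, its elasticity satisfies $te(x)\le e_t(x)\le t\sup e$.

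*Step 1: $1+S_r\subset S_e$.* Let $s\in S_r$, and let $\xi$ have law $F$ and be independent of $X_s$. Since $F$ is bounded, $e(\infty)=0$. Thus $e(z)=\rho((z,\infty))$ for a finite measure $\rho$ on $(0,\infty)$, and (12) becomes

$$e_t(x)=t\int\big(1-Q_y(x)\big)\,\rho(dy),\qquad Q_y(x)=\frac{\mathbb P(\max(\xi,y)+X_s\le x)}{\mathbb P(\xi+X_s\le x)}.$$

Each $Q_y$ is nondecreasing, by a standard argument for the reversed hazard order (see Shaked and Shanthikumar [14], Section 1.B). Indeed, $Q_y(x)=0$ while $F_s(x-y)=0$. Afterwards,

$$Q_y=\frac{F(y)+N_+}{N_-+N_+},$$

where $N_-(x)$ and $N_+(x)$ are the integrals of $F_s(x-z)/F_s(x-y)$ against $dF(z)$ over $z\le y$ and $z>y$. By log-concavity of $F_s$, $N_-$ is nonincreasing and $N_+$ is nondecreasing. Since $N_-\ge F(y)$, the assertion follows.

*Step 2: an interval in $S_r$.* Suppose that, for some $C\ge0$,

$$e(z)\le e(x)+\tfrac12+C(1-z/x),\qquad 0<z\le x. \tag{13}$$

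As measures, $d(eF)\le ef\,dz$. By (12), we also have $\mathbb E[(X_s/x)f(x-X_s)]=(1-1/t)f_t(x)$ almost everywhere. Differentiating (12) and using (13), we get

$$d(xf_t)\le\big(e_t(x)+t/2+C(t-1)\big)f_t(x)\,dx.$$

If $t/2+C(t-1)\le1$, it follows that $F_t\,df_t\le f_t^2\,dx$. Then $f_t/F_t$ is nonincreasing, so $t\in S_r$.

If $e\le1/2$, then (13) holds with $C=0$, and $[1,2]\subset S_r$. By addition, $[1,\infty)\subset S_r$, and Step 1 gives $[2,\infty)\subset S_e$.

In general, (12) and Lemma 3 show that $e_2$ is bounded, continuous, and nonincreasing. It is therefore uniformly continuous in $\log x$, and satisfies (13) for some $C$. Applying Step 2 to $(X_{2t})$ shows that $S_r$ contains an interval of positive length. By addition it contains a half-line, and by Step 1 so does $S_e$. □

## 4. Conclusion

The monotonicity proved in [1] for gamma laws of every shape extends to a convolution semigroup on the half-line exactly when that semigroup is self-decomposable. Outside this class, if monotonicity first holds at time $\tau$, closedness and its return at $2\tau$ are the only constraints on $[\tau,2\tau]$. In particular, preservation under convolution cannot be extended to any fractional power between $1$ and $2$, even for smooth densities that are positive on $(0,\infty)$.

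Two questions remain open. The first is whether monotonicity at time $\tau$ always implies monotonicity at every $t\ge2\tau$, as it does when the elasticity is at most $1/2$ on $(0,\infty)$. The second is whether the exact realization in Theorem 4 is possible without drift.
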